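# A SHORT PROOF OF THE BERRY–ESSEEN BOUND FOR DEPENDENCE-AWARE WITNESS AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibrating a test whose covariance matrix is estimated from the data is a basic task in statistics. For the Max-Cov two-sample test, Anonymous (2027) proved that the null distribution is within $c\sqrt{L_n/n}$ of its Gaussian limit, where $L_n$ bounds the standardized fourth moments. That proof relies on a randomized concentration inequality and a series of leave-one-out estimates. We prove the same theorem without either. Estimating the covariance changes the statistic by a small relative error, which is bounded by the larger of two quantities, each computed from one sample alone. Conditioning on one sample fixes its quantity, and the other sample supplies the required anti-concentration. The only non-elementary input is the Berry–Esseen theorem for sums of independent vectors, which the original proof also uses.

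## 1 INTRODUCTION

A two-sample test decides whether two data sets come from a common distribution. One way to build such a test is to learn a witness function on part of the data and compare its means on the rest (Kübler et al., 2022). Hu & Lin (2026) combine several witnesses by whitening the vector of mean differences with its sample covariance and taking the largest absolute coordinate. Anonymous (2027), hereafter the source paper, applies this construction to heterogeneous witnesses under the name Max-Cov. Its main theorem is a Berry–Esseen bound that needs only fourth moments and has no logarithmic loss.

If the covariance were known, this bound would follow at once from the Berry–Esseen theorem for sums. The difficulty is that the covariance and the mean difference are computed from the same observations. One must therefore show that a statistic rarely falls in a window whose random width depends on the same data. The source paper does so with a randomized concentration inequality obtained by Stein's method. Most of its work goes into measuring how the width changes when one observation is deleted.

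We observe that the two-sample design already contains the independence needed for this step. Conditioning on part of the data is a known device (see Appendix A). Here it applies directly to the two given samples, provided that the error is measured in relative terms. Table 1 compares the two proofs.

Table 1: Ingredients of the two proofs of Theorem 1.

| Step | Source paper | This paper |
|---|---|---|
| Known covariance | Berry–Esseen theorem for sums | The same |
| Matrix square root | Sylvester equation in two eigenbases | $\log x\le x-1$ |
| Moments of sums | Fourth moments, by Rosenthal's inequality | Variance of an average |
| Random window | Randomized concentration inequality | Conditioning on one sample |
| Leave-one-out estimates | For the sum, the covariance and the width | None |

The paper contributes the following.

- **A short proof of the null approximation.** The assumptions, the rate and the parameters on which the constant depends are all those of the source paper.
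- **A common argument for size and power.** The same relative-error bound gives the source paper's general power guarantee in a few lines.

## 2 PRELIMINARIES

We follow the notation of the source paper. Two independent i.i.d. samples, of sizes $n_x$ and $n_y$, are drawn from $P$ and $Q$. Put $n=n_x+n_y$, and let $X\sim P$ and $Y\sim Q$ be fresh observations. The null hypothesis is $H_0:P=Q$.

**Witnesses.** The samples are divided into a fitting part $\mathcal D_{\rm fit}$, with sizes $\tilde n_x,\tilde n_y$, and an independent testing part, with sizes $\bar n_s=n_s-\tilde n_s$ for $s\in\{x,y\}$. A vector $\hat f=(\hat f_1,\dots,\hat f_m)^\top$ of real functions is learned from $\mathcal D_{\rm fit}$, with $m$ fixed. A subscript $\star$ indicates conditioning on $\mathcal D_{\rm fit}$.

**Max-Cov.** Let

$$\hat S_n=\frac1{\bar n_x}\sum_{i=1}^{\bar n_x}\hat f(X_i^{\rm test})-\frac1{\bar n_y}\sum_{i=1}^{\bar n_y}\hat f(Y_i^{\rm test}).$$

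Let $\hat C_X,\hat C_Y$ be the sample covariance matrices of the two groups of summands, with divisors $\bar n_x,\bar n_y$. Define

$$\omega_x=\frac{\bar n_y}{\bar n_x+\bar n_y},\qquad \omega_y=1-\omega_x,\qquad n_{\rm eff}=\omega_x\bar n_x=\omega_y\bar n_y,$$

$$\hat\Sigma=\omega_x\hat C_X+\omega_y\hat C_Y,\qquad \Sigma=\omega_x\mathrm{Var}_\star\{\hat f(X)\}+\omega_y\mathrm{Var}_\star\{\hat f(Y)\}.$$

The test statistic is

$$T_n=\sqrt{n_{\rm eff}}\,\big\|\hat\Sigma^{-1/2}\hat S_n\big\|_\infty .$$

Square roots are the symmetric positive semidefinite ones, and a pseudoinverse is used if $\hat\Sigma$ is singular. Let $Z\sim N(0,I_m)$. The test rejects when $T_n$ exceeds $q_{1-\alpha}$, the $(1-\alpha)$-quantile of $\|Z\|_\infty$.

**Berry–Esseen theorem for sums.** We use the theorem of Bentkus (2005), in the explicit form of Raič (2019, Theorem 1.1). If $\xi_1,\dots,\xi_N$ are independent centered vectors in $\mathbb R^m$ whose sum has covariance $I_m$, then every measurable convex set $K$ satisfies

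$$\Big|\mathbb P\Big(\sum_i\xi_i\in K\Big)-\mathbb P(Z\in K)\Big|\le(42m^{1/4}+16)\sum_i\mathbb E\|\xi_i\|_2^3. \tag{1}$$

We need (1) only for cubes, and any constant depending on $m$ would suffice.

## 3 METHODOLOGY

Like the source paper, we compare $T_n$ with its known-covariance version

$$T_n^0=\|W\|_\infty,\qquad W=\sqrt{n_{\rm eff}}\,\Sigma^{-1/2}\hat S_n.$$

This section describes the comparison, and Appendix B proves it.

### 3.1 A RELATIVE ERROR BOUND

The source paper bounds $|T_n-T_n^0|$ by the product of a covariance error and $\|W\|_2$. That product couples the two samples. We instead use

$$|T_n^0-T_n|\le\max(\delta_x,\delta_y)\,T_n,$$

valid when the maximum is at most $1/2$. Here $\delta_s$ depends only on testing sample $s$, and its root mean square is $O(\sqrt{L_n/n})$. If a level $t$ separates $T_n$ from $T_n^0$, then $T_n^0$ lies within $\delta_xt$ or within $\delta_yt$ of $t$. The coupling factor $\|W\|_2$ has been replaced by the number $t$.

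### 3.2 CONDITIONING ON ONE SAMPLE

Given the first sample, the width $\delta_xt$ is fixed, while $W$ is a shifted sum of independent vectors from the second sample. Thus (1) reduces the problem to a Gaussian calculation. The window widens as $t$ grows, but the Gaussian density decays at least as fast as $1/t$, so the bound is uniform in $t$. The width $\delta_yt$ is treated symmetrically.

## 4 THEORETICAL RESULTS

The two assumptions and the two theorems below are those of the source paper, with the same numbering.

**Assumption 1.** *The ratios $n_x/n$, $\tilde n_x/n_x$ and $\tilde n_y/n_y$ lie in a fixed interval $[c_1,c_2]\subset(0,1)$.*

**Assumption 2.** *Write $v_j=\Sigma_{jj}$ and $V=\mathrm{diag}(v_1,\dots,v_m)$. For some $\kappa>0$ and some deterministic $L_n=o(n)$, almost surely all $v_j$ are positive, $V^{-1/2}\Sigma V^{-1/2}\succeq\kappa I_m$, and*

$$\mathbb E_\star|\hat f_j(\zeta)-\mathbb E_\star\hat f_j(\zeta)|^4\le L_nv_j^2\qquad\text{for }\zeta\in\{X,Y\},\ 1\le j\le m.$$

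**Theorem 1** (Null distribution). *Under Assumptions 1 and 2 and $H_0$, there is a constant $c=c(m,c_1,c_2,\kappa)$ such that*

$$\sup_{t\in\mathbb R}\big|\mathbb P(T_n\le t)-\mathbb P(\|Z\|_\infty\le t)\big|\le\min\Big\{1,\;c\sqrt{L_n/n}\Big\}.$$

*In particular, $T_n\xrightarrow{d}\|Z\|_\infty$.*

The variances $v_j$ may have very different sizes, so the proof cannot use the condition number of $\Sigma$.

For the power result, write $\Delta_g=\mathbb E_\star g(X)-\mathbb E_\star g(Y)$, and let $f_j$ be the population witness that $\hat f_j$ estimates.

**Theorem 2** (Power guarantee). *Let Assumptions 1 and 2 hold. Suppose that, for some $j$ and some deterministic $a_{n,j},b_{n,j}\ge0$,*

$$\mathbb P\big(|\hat S_{n,j}-\Delta_{\hat f_j}|>a_{n,j}\big)\to0,\qquad \mathbb P\big(|\Delta_{\hat f_j}|<\Delta_{f_j}-b_{n,j}\big)\to0. \tag{2}$$

*If $r_n=\Delta_{f_j}-a_{n,j}-b_{n,j}$ is positive and $v_j/(nr_n^2)\xrightarrow{P}0$, then $\mathbb P(T_n>q_{1-\alpha})\to1$ for each $\alpha\in(0,1)$.*

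## 5 CONCLUSION

The Berry–Esseen bound for Max-Cov follows from the corresponding bound for sums, applied once to the mean difference and once to each sample. The remaining work consists of a variance calculation, a trace inequality and a bound on the normal density.

## A Additional Related Work

**Whitened maximum statistics.** The closest work is Appendix E of the source paper. From it we keep the comparison with $T_n^0$, the expansion of the whitened covariance error, and the fourth-moment bound (3). Earlier, Hu & Lin (2026, Theorem 1) obtained a bound with an extra factor $\log n$, assuming sub-Gaussian witnesses and a well-conditioned $\Sigma$.

**Randomized concentration.** Chen & Shao (2007), Pinelis & Molzon (2016) and Shao & Zhang (2022) give general Berry–Esseen bounds for nonlinear statistics. All rest on randomized concentration inequalities with leave-one-out terms. The source paper uses the version in Chen et al. (2010, Proposition 10.1). We use none of these results.

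**Conditioning on part of the data.** The idea of dividing an error into pieces that each omit a block of observations, and then conditioning, is not ours. Arguments of this kind appear for studentized statistics in Hounyo et al. (2026) and arXiv:2612.09246 (Section 10.4), and for estimated critical values in arXiv:2612.50355 (Section 9.3). Controlling a relative error through the boundedness of $|z|\varphi(z)$, with $\varphi$ the standard normal density, is also standard. Our contribution is the reduction (5)–(6), which lets these devices prove Theorem 1 with no further blocking or truncation.

**Matrix square roots.** Lemma B.1 is a variant of Lemma E.1 in the source paper; see Mathias (1997) for an earlier relative perturbation bound. Our proof borrows the trace–determinant step from transport proofs of Talagrand's Gaussian inequality (Talagrand, 1996; Cordero-Erausquin, 2002).

## B Proof of Theorem 1

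**Notation.** Put $\varepsilon=\sqrt{L_n/n}$. The letter $C$ stands for constants that depend only on $m,c_1,c_2,\kappa$, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. With $\rho=(1-c_2)\min(c_1,1-c_2)$, Assumption 1 gives $\bar n_s\ge\rho n$ and $\omega_s\ge\rho$ for $s\in\{x,y\}$. Let

$$q_{x,i}=\Sigma^{-1/2}\{\hat f(X_i^{\rm test})-\mathbb E_\star\hat f(X)\},\qquad q_{y,i}=\Sigma^{-1/2}\{\hat f(Y_i^{\rm test})-\mathbb E_\star\hat f(Y)\},$$

and let $\bar q_s$ be the average of the $q_{s,i}$. Define

$$A_s=\frac1{\bar n_s}\sum_{i=1}^{\bar n_s}\big(q_{s,i}q_{s,i}^\top-\mathbb E_\star q_{s,i}q_{s,i}^\top\big),\qquad \delta_s=\sqrt m\,\big(\|A_s\|_{\rm F}+\|\bar q_s\|_2\big),\qquad \delta=\max(\delta_x,\delta_y).$$

**Outline.** We first show that $\delta$ is small and bounds the relative error. These two steps do not use $H_0$. We then apply (1) and condition on each sample in turn. The two elementary lemmas used along the way are proved in Appendix B.1.

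*Proof of Theorem 1.* We work conditionally on $\mathcal D_{\rm fit}$.

*Size of $\delta$.* Assumption 2 gives $\Sigma^{-1}\preceq\kappa^{-1}V^{-1}$. By Cauchy–Schwarz, $\|\Sigma^{-1/2}g\|_2^4\le\kappa^{-2}m\sum_jg_j^4/v_j^2$ for every $g\in\mathbb R^m$. Hence

$$\mathbb E_\star\|q_{s,1}\|_2^4\le\kappa^{-2}m^2L_n. \tag{3}$$

Also $L_n\ge1$, since one of $\hat f_1(X)$ and $\hat f_1(Y)$ has conditional variance at least $v_1$. Both $A_s$ and $\bar q_s$ are averages of independent centered terms, so

$$\mathbb E_\star\delta_s^2\le\frac{2m}{\bar n_s}\big(\mathbb E_\star\|q_{s,1}\|_2^4+\mathbb E_\star\|q_{s,1}\|_2^2\big)\le C\varepsilon^2,\qquad \mathbb P_\star(\delta>\tfrac12)\le2\,\mathbb E_\star(\delta_x+\delta_y)\le C\varepsilon. \tag{4}$$

*Relative error.* The definitions of $\hat\Sigma$ and $\Sigma$ give

$$E:=\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I_m=\sum_{s\in\{x,y\}}\omega_s\big(A_s-\bar q_s\bar q_s^\top\big).$$

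Suppose $\delta\le1/2$. Then $\|\bar q_s\bar q_s^\top\|_{\rm F}=\|\bar q_s\|_2^2\le\|\bar q_s\|_2$, so $\|E\|_{\rm F}\le\delta/\sqrt m$. By Lemma B.1, $\hat\Sigma\succ0$ and $M=\Sigma^{-1/2}\hat\Sigma^{1/2}$ satisfies $\|M-I_m\|_{\rm F}\le\delta/\sqrt m$. The vector $\hat W=\sqrt{n_{\rm eff}}\,\hat\Sigma^{-1/2}\hat S_n$ satisfies $W=M\hat W$ and $\|\hat W\|_\infty=T_n$. Since $\|\hat W\|_2\le\sqrt m\,T_n$,

$$|T_n^0-T_n|\le\|(M-I_m)\hat W\|_2\le\delta\,T_n\qquad\text{on }\{\delta\le\tfrac12\}. \tag{5}$$

Fix $t>0$. On the same event, $T_n\le t$ implies $T_n^0\le(1+\delta)t$, and $T_n>t$ implies $T_n^0\ge(1-\delta)t$. So if exactly one of $T_n,T_n^0$ is at most $t$, then $|T_n^0-t|\le\delta t$. As $\delta$ equals $\delta_x$ or $\delta_y$, (4) yields

$$\big|\mathbb P_\star(T_n\le t)-\mathbb P_\star(T_n^0\le t)\big|\le C\varepsilon+\sum_{s\in\{x,y\}}\mathbb P_\star\big(\delta_s\le\tfrac12,\ |T_n^0-t|\le\delta_st\big). \tag{6}$$

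*Gaussian approximation of the sums.* Under $H_0$, each $q_{s,i}$ has covariance $I_m$, and

$$W=U_x+U_y,\qquad U_x=\sqrt{n_{\rm eff}}\,\bar q_x,\qquad U_y=-\sqrt{n_{\rm eff}}\,\bar q_y.$$

The pairs $(U_x,\delta_x)$ and $(U_y,\delta_y)$ are independent, and $U_s$ has covariance $\omega_sI_m$.

Let $U$ be any of $W$, $U_x/\sqrt{\omega_x}$ and $U_y/\sqrt{\omega_y}$. It has covariance $I_m$ and is a linear combination of at most $n$ of the $q_{s,i}$, with coefficients at most $(\rho n)^{-1/2}$ in absolute value. By Cauchy–Schwarz and (3), $\mathbb E_\star\|q_{s,i}\|_2^3\le(m\,\mathbb E_\star\|q_{s,i}\|_2^4)^{1/2}\le C\sqrt{L_n}$. Thus (1) gives, for every open or closed cube $K$ with any center,

$$|\mathbb P_\star(U\in K)-\mathbb P(Z\in K)|\le Cn(\rho n)^{-3/2}\sqrt{L_n}\le C\varepsilon. \tag{7}$$

*Conditioning on one sample.* Consider the term $s=x$ in (6). Condition on $U_x=u$ and $\delta_x=h\le1/2$, which leaves the law of $U_y$ unchanged. The event in question says that $u+U_y$ lies in the closed cube of radius $(1+h)t$ about the origin but outside the open cube of radius $(1-h)t$. Applying (7) to $U_y/\sqrt{\omega_y}$ for each of these two cubes, and then Lemma B.2, we bound its conditional probability by

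$$C\varepsilon+\mathbb P\Big(\big|\,\|u+\sqrt{\omega_y}\,Z\|_\infty-t\,\big|\le ht\Big)\le C\varepsilon+Ch\,(1+\|u\|_2).$$

Now average over $(U_x,\delta_x)$. By Cauchy–Schwarz, (4) and $\mathbb E_\star\|U_x\|_2^2\le m$, the term $s=x$ is at most

$$C\varepsilon+C\,\mathbb E_\star\{\delta_x(1+\|U_x\|_2)\}\le C\varepsilon+C(1+\sqrt m)(\mathbb E_\star\delta_x^2)^{1/2}\le C\varepsilon.$$

Exchanging the two samples gives the same bound for $s=y$. Combining (6) with (7) for $U=W$, we obtain

$$\big|\mathbb P_\star(T_n\le t)-\mathbb P(\|Z\|_\infty\le t)\big|\le C\varepsilon\qquad\text{for all }t>0.$$

The bound extends to $t=0$ by right continuity, and both probabilities vanish for $t<0$. Since $C\varepsilon$ is deterministic, averaging over $\mathcal D_{\rm fit}$ gives the unconditional bound. The bound by $1$ is trivial, and $\varepsilon\to0$ gives convergence in distribution. □

### B.1 Technical lemmas

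**Lemma B.1.** *Let $\Sigma$ be positive definite and $\hat\Sigma$ symmetric, and suppose that $E=\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I_m$ has $\|E\|_{\rm F}\le1/2$. Then $\hat\Sigma\succ0$ and $\|\Sigma^{-1/2}\hat\Sigma^{1/2}-I_m\|_{\rm F}\le\|E\|_{\rm F}$.*

*Proof.* The eigenvalues $\lambda_j$ of $E$ are at least $-1/2$, so $\hat\Sigma\succ0$. The matrix $M=\Sigma^{-1/2}\hat\Sigma^{1/2}$ is similar to $\Sigma^{-1/4}\hat\Sigma^{1/2}\Sigma^{-1/4}\succ0$, so its eigenvalues are positive. Applying $\log x\le x-1$ to them gives $\log\det M\le\operatorname{tr}(M-I_m)$. Since $MM^\top=I_m+E$,

$$\begin{aligned}\|M-I_m\|_{\rm F}^2&=\operatorname{tr}E-2\operatorname{tr}(M-I_m)\le\operatorname{tr}E-\log\det(I_m+E)\\&=\sum_j\{\lambda_j-\log(1+\lambda_j)\}\le\sum_j\lambda_j^2=\|E\|_{\rm F}^2.\end{aligned}$$

The last inequality holds because $\lambda-\log(1+\lambda)=\lambda^2\int_0^1r(1+r\lambda)^{-1}dr\le\lambda^2$ for $\lambda\ge-1/2$. □

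**Lemma B.2.** *For $u\in\mathbb R^m$, $\sigma>0$, $t>0$ and $0\le h\le1/2$,*

$$\mathbb P\Big(\big|\,\|u+\sigma Z\|_\infty-t\,\big|\le ht\Big)\le8mh\,(1+\|u\|_2/\sigma).$$

*Proof.* On this event, some coordinate $u_j+\sigma Z_j$ lies in $J=\{w\in\mathbb R:\big||w|-t\big|\le ht\}$. The set $J$ has length $4ht$, and $|w|\ge t/2$ on $J$. Writing $z=(w-u_j)/\sigma$, the density $p_j$ of $u_j+\sigma Z_j$ satisfies

$$|w|\,p_j(w)=|z+u_j/\sigma|\,\varphi(z)\le1+\|u\|_2/\sigma .$$

Hence $p_j\le2(1+\|u\|_2/\sigma)/t$ on $J$. Integrate over $J$ and sum over $j$. □

## C Proof of Theorem 2

*Proof.* The bounds (4) and (5) hold without $H_0$. By these bounds and (2), with probability tending to one,

$$T_n^0\le\tfrac32T_n\qquad\text{and}\qquad|\hat S_{n,j}|\ge r_n.$$

The $j$th row of $\Sigma^{1/2}$ has Euclidean norm $\sqrt{v_j}$. On this event, therefore,

$$\sqrt{n_{\rm eff}}\;r_n\le\big|(\Sigma^{1/2}W)_j\big|\le\sqrt{mv_j}\;T_n^0\le\tfrac32\sqrt{mv_j}\;T_n.$$

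Since $n_{\rm eff}\ge\rho^2n$ and $v_j/(nr_n^2)\xrightarrow{P}0$, we conclude that $T_n\to\infty$ in probability. The threshold $q_{1-\alpha}$ is fixed, so $\mathbb P(T_n>q_{1-\alpha})\to1$. □
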